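# Forward Exploration at Finite K: Unbounded Expressivity and the Sharp Price of Recovering Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward Explorative Modeling (Forward XM) trains a generator by scoring $K$ of its samples against each datapoint. Gladstone, Ji and Du argue that its smooth form has generative expressivity $E\ge K$, and that it recovers separated modes of near-equal mass once candidates rarely miss a mode. We strengthen both conclusions. First, we determine the **worst-case error of its minimizers up to absolute constants**, for every separated arrangement of modes in every dimension. For $K\ge48\Lambda$ the excess KL divergence has order $\Lambda/K$, where $\Lambda$ is an explicit sum of logarithms of distances between modes. No condition on the masses is needed, and the upper bound extends to all compactly supported data. Second, for a fixed arrangement we find the **sharp threshold** at which the generator concentrates on the modes, and the masses it then learns. When misses are rare enough, the minimizer is unique and has exactly one atom per mode. Third, **$E=\infty$ for every $K\ge2$**.

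## 1 Introduction

Squared-error regression averages the modes of its target. Explorative Modeling [1] avoids this by drawing several candidates and rewarding those that land near the data. As the number of candidates grows, its smooth objective converges to a likelihood. Training can afford only finitely many, which raises the question: *how many candidates does a given distribution need?*

Proposition 3 of [1] gives a sufficient condition, with a proof sketch. It assumes near-equal masses, its requirements grow with the inverse of the smallest mass, and it provides no error rate or converse. Later work solves the hard-minimum objective on finite alphabets [2] and for spherically symmetric data [4] (Appendix A). Neither treats the smooth objective.

Our contributions are:

- **Matching upper and lower bounds** of order $\Lambda/K$ on the error of minimizers, with a coverage guarantee for each mode (Proposition 1).
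- The same upper bound for **arbitrary compactly supported data** (Proposition 2).
- A **sharp concentration threshold**, the learned masses, and exact atomic recovery (Proposition 3).
- **Infinite expressivity with two candidates** (Proposition 4).

## 2 Background

### 2.1 Smooth Forward XM

We measure lengths in units of the loss scale $\sigma$, so the kernel is $k(y,x)=e^{-|y-x|^2/2}$. Let $X\sim p^*$ have finite second moment in $\mathbb R^d$. A generator is any probability measure $g$ on $\mathbb R^d$. The candidates $Y_i\sim g$ are independent of each other and of $X$. Write
$$S_n=\sum_{i\le n}k(Y_i,X),\qquad f_g(x)=\int k(y,x)\,g(dy).$$
Up to normalization, $f_g$ is the *blurred density* of $g$. For $K\ge2$, the objective and its likelihood counterpart are
$$L_K(g)=\mathbb E[-\log(S_K/K)],\qquad L_\infty(g)=\mathbb E[-\log f_g(X)]\le L_K(g).$$
A *minimizer* means a minimizer of $L_K$. We measure its error by the **excess risk**
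$$\mathcal R(g)=L_\infty(g)-\inf_{g'}L_\infty(g').$$
When $p^*$ has finite differential entropy, this is the forward KL divergence to the blurred model, minus the least value any generator achieves.

### 2.2 Generative Expressivity

Generative expressivity $E$ is the supremum, over data distributions, of the number of modes of a minimizer [1]. For a discrete generator, the modes are its atoms.

Consider $M\le K$ narrow components of near-equal masses $w_m$, at distances of order $\Delta$, with $\Delta^2\gg(\log K)/w_{\min}$. Then [1, Prop. 3] asserts that minimizers cover every mode, so that $E\ge K$. Under the further *rare-miss condition*
$$K(1-w_{\min})^K\Delta^2\lesssim1,$$
it asserts that negligible mass lies off the modes and that $f_g$ has exactly $M$ local maxima.

### 2.3 Separated Mixtures

Let $A=\{a_1,\dots,a_M\}$, with $M\ge2$, have minimum distance $\Delta$ and diameter $D$.

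> **Separated mixture.** With probability $w_m\ge0$, $X=a_m+Z_m$. For some $\beta\in(0,1]$,
> $$\mathbb Ee^{\langle t,Z_m\rangle}\le e^{(1-\beta)|t|^2/2}\quad\text{for all }t,m,\qquad\text{and}\qquad\beta\Delta^2\ge100\log K.$$

This includes point masses and Gaussian components narrower than the kernel. We call the $a_m$ the modes. The mass that $g$ places at mode $m$, and the mass it *hedges* elsewhere, are
$$u_m=\int e^{-\beta|y-a_m|^2/2}g(dy),\qquad h(g)=1-\sum_mu_m.$$

## 3 Approach

If no candidate falls within distance $r$ of a datapoint, the loss is of order $r^2$ or more. A ball of mass $v$ is missed with probability about $e^{-Kv}$. Keeping misses cheap therefore takes mass about $(\log r^2)/K$ in each ball of radius $r$ around a mode. Nested balls can share this insurance, but disjoint balls cannot. This suggests the following quantity.

> **Exploration cost.**
> $$\Lambda=\Lambda(A)=\max_{I\subseteq A,\ |I|\ge2}\ \sum_{a\in I}\log\big(\operatorname{dist}(a,I\setminus\{a\})^2\big).$$

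It satisfies
$$\max\{M\log\Delta^2,\ 2\log D^2\}\le\Lambda\le M\log D^2.$$
We show that mass $O(\Lambda/K)$ insures all balls at once. We also show that, for suitable masses, every minimizer diverts this much. Appendix B gives precise statements and complete proofs.

## 4 Results

**How Many Candidates Does Recovery Take?** For a separated mixture and $K\ge48\Lambda$, every minimizer satisfies
$$h(g)\le\mathcal R(g)\le C\frac{\Lambda}{K},\qquad u_m\ge\Big(1-C\sqrt{\Lambda/K}\Big)w_m-\frac1K\quad\text{for all }m.$$
Conversely, once $K$ and $\Delta$ exceed a constant depending on $\beta$, every arrangement admits masses that force $\mathcal R(g)\ge c\min\{1,\Lambda/K\}$ (Proposition 1). Compared with [1], the factor $1/w_{\min}$ disappears from both the separation and the number of candidates.

The risk bound also holds for any compactly supported data, with $A$ a net of the support (Proposition 2). This gives a finite-$K$ rate for the likelihood limit in [1, Prop. 1].

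> **Takeaway:** To reach a small excess risk $\varepsilon$ for all masses, order $\Lambda/\varepsilon$ candidates are necessary and sufficient.

**What Is Learned With Fewer Candidates?** Fix the masses and the shape of $A$. Let $K,\Delta\to\infty$ with $1-\Delta^{-2/K}\to\tau<1$. Proposition 3 gives three regimes.

| Regime | Limiting behavior of every minimizer |
|---|---|
| $\tau>1/M$ | Each mode's region gets mass $1/M$, and a positive fraction stays off the modes. |
| $\tau<1/M$ | All mass sits at the modes, with masses $\max\{\tau,\theta w_m\}$, where $\theta$ normalizes. |
| $K(1-w_{\min})^K\Delta^2\to0$ | The minimizer is unique and has exactly $M$ atoms, with masses tending to $w_m$. |

For masses $(0.99,0.01)$, concentration begins at $K\approx1.44\log\Delta^2$. The rare-miss condition asks for $K\approx99.5\log\Delta^2$.

> **Takeaway:** The number of modes decides when samples land on the modes. The smallest mass decides when their frequencies become correct.

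**Does K Limit the Number of Modes?** It does not. For every $K\ge2$ and $M\ge5$, some distribution with $M$ distant modes has a unique minimizer with exactly one atom near each mode. Its blurred density has exactly $M$ local maxima. For $K\ge4$, the atoms carry exactly the data's masses (Proposition 4).

> **Takeaway:** $E$ jumps from $1$ at $K=1$ to $\infty$ at $K=2$.

## 5 Discussion

**What Scales With Exploration.** Since $E$ is already infinite at $K=2$, it cannot explain gains from larger $K$. What grows with $K$ is the exploration cost that can be handled for all masses. When distances are comparable, this amounts to order $K/\log\Delta^2$ modes.

**Why $M\le K$ Is Not Enough.** The sketch of [1, Prop. 3] places mass within $o(\Delta)$ of every mode as soon as $M\le K$. This fails for four equally spaced modes of equal mass (Appendix B.4). The conclusion $E\ge K$ remains true by Proposition 4.

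## 6 Limitations and Conclusion

**Limitations.** Like [1, Prop. 3], our results concern population minimizers of the smooth objective over unrestricted generators. The lower bound is a worst case over masses, and we do not claim that the square root in the per-mode bound is sharp. Proposition 3 fixes $M$ and does not classify the boundary $\tau=1/M$. Its atom count needs the rare-miss quantity to tend to zero. The examples for $E=\infty$ use light modes in dimension $M-2$.

**Conclusion.** Two candidates can retain any number of modes. Recovering the modes accurately, whatever their masses, takes a number of candidates determined up to constants by $\Lambda$.

## A Related Works

### A.1 Explorative Modeling

The closest work is [1], from which we take the problem and the view of hedging as insurance against misses.

Bennett [2] solves the hard minimum with 0–1 loss on a finite alphabet. There, two candidates recover any uniform target, and the optimal masses become uniform as $K$ grows. Song and Lee [3] confirm this flattening experimentally. Bennett's first result is a discrete analogue of Proposition 4. Under 0–1 loss, however, an output between modes earns nothing, whereas excluding such outputs is the main difficulty under squared error.

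### A.2 Random Quantization

The hard objective is the distortion of a random codebook. Thiede and Brahma [5] show that it learns a distorted density. Pronzato and Zhigljavsky [4] prove convexity and an equivalence theorem for it, and compute optima for spherically symmetric data. Lemma 1 adapts this type of optimality condition, which goes back to [9, 10], to the smooth objective. Lemma 3 uses randomized rounding with alterations, as in [11].

### A.3 Multi-Sample Likelihood Bounds

The smooth objective is an importance-weighted bound [6] and is the data term of PAC$^m$-Bayes [7]. For a fixed sampler, its gap is asymptotically the relative variance of the weights divided by $2K$ [8]. Lemma 2 is a finite-$K$ variant that keeps the cost of misses. That cost is absent from the leading asymptotic term and produces the logarithms in $\Lambda$.

## B Additional Theory

**Overview.** Section B.1 develops general tools. Section B.2 proves the risk bounds, B.3 the thresholds, and B.4 the results on expressivity.

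**Setup.** Balls $B(a,r)$ are open and $\bar B(a,r)$ are closed. The letters $c,C$ denote positive absolute constants. For compactly supported $g$, define the *gain* of a candidate at $y$ and its average by
$$G(y)=K\,\mathbb E\log\Big(1+\frac{k(y,X)}{S_{K-1}}\Big),\qquad\lambda=\int G\,dg.$$
Put $\pi=k(y,X)/(k(y,X)+S_{K-1})$. The integrand equals $-\log(1-\pi)$. Its gradient and Hessian in $y$ are
$$\pi(X-y),\qquad\pi(1-\pi)(X-y)(X-y)^\top-\pi I.\tag{1}$$
In particular, $G$ is twice continuously differentiable. When $y\sim g$, exchangeability gives $\mathbb E\pi=1/K$, so $\lambda\ge1$.

### B.1 Optimality and Insurance

**Lemma 1 (Optimality).** *Minimizers exist and have compact support. For compactly supported $g$ and $g'$,*
$$L_K(g')\ge L_K(g)+\int(\lambda-G)\,dg'.\tag{2}$$
*Such a $g$ is a minimizer if and only if $G\le\lambda$ everywhere, and then $G=\lambda$ on its support. The minimizer is unique if its gain has finitely many maximizers, each of which is the unique nearest maximizer to $X$ with positive probability.*

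*Proof.* The objective is weakly lower semicontinuous. Its sublevel sets are tight, because
$$L_K(g)\ge\tfrac12R^2\,\mathbb P(|X|\le R)\,g(|y|>2R)^K.$$
Hence a minimizer exists.

Let $\phi_g(t,x)=\int e^{-tk(y,x)/K}g(dy)$. Frullani's integral and Tonelli's theorem give
$$L_K(g)=\mathbb E\int_0^\infty\big(\phi_g(t,X)^K-e^{-t}\big)\frac{dt}{t}.$$
Thus $L_K$ is convex. By strict convexity of the $K$th power, any two minimizers have the same $\phi$ almost everywhere. By uniqueness of Laplace transforms, they give $|Y_1-x|$ the same law for $p^*$-almost every $x$.

Suppose $L_K(g)<\infty$ and put $J(y)=\mathbb E[-\log((k(y,X)+S_{K-1})/K)]$. This function is finite and continuous, and $\int J\,dg=L_K(g)$. For compactly supported $g'$, the polynomial $t\mapsto L_K((1-t)g+tg')$ has derivative $K\int J\,d(g'-g)$ at zero.

At a minimizer, therefore, $J\ge L_K(g)$, with equality on the support. Fatou's lemma gives
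$$\liminf_{|y|\to\infty}J(y)\ge\mathbb E[-\log(S_{K-1}/K)]>L_K(g),$$
so the support is compact. For compactly supported $g$, the function $KJ+G$ is constant. Convexity now yields (2) and the optimality criterion.

Finally, the laws of $|Y_1-x|$ determine $G$, so all minimizers are supported on the same set of maximizers. Under the last hypothesis, these laws also determine the mass of each maximizer. ∎

**Lemma 2 (The cost of finite sampling).** *Fix $X=x$. Let $s=Kf_g(x)$ and $\rho=\min_{i\le K}|Y_i-x|$. Then*
$$\mathbb E[-\log(S_K/K)]\le-\log f_g(x)+\frac Cs+\min\Big\{\frac12\mathbb E\rho^2,\ \frac Cs\sqrt{\mathbb E\rho^4}\Big\}.$$

*Proof.* Put $T=S_K/s$. The summands of $S_K$ lie in $[0,1]$, so $\mathbb ET=1$ and $\operatorname{Var}T\le1/s$. Chernoff's bound gives $\mathbb P(T<\frac12)\le e^{-s/8}$.

We must bound $\mathbb E[T-1-\log T]$. The integrand is at most $(T-1)^2$ when $T\ge\frac12$. Otherwise it is at most $s+\rho^2/2$, since $S_K\ge e^{-\rho^2/2}$. The expectation is therefore at most
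$$\frac1s+se^{-s/8}+\frac12\mathbb E[\rho^2;\,T<\tfrac12].$$
In the last term, either drop the event or apply Cauchy–Schwarz. ∎

**Lemma 3 (Insuring all scales).** *If $\Delta\ge2$, there is a measure $\nu$ on $A$ of total mass $4\Lambda$ with $\nu(B(a,r))\ge\log r^2$ for all $a\in A$ and $0<r\le D$.*

*Proof.* It suffices to treat radii that are pairwise distances in $A$. Index these finitely many balls by center and radius. By linear programming duality, the least feasible mass equals the maximum of $\sum_B\alpha_B\log r_B^2$ over $\alpha\ge0$ with $\sum_{B\ni a}\alpha_B\le1$ for every $a\in A$.

Given such an $\alpha$, select each ball independently with probability $\alpha_B/2$. Keep a selected ball if no other selected ball contains its center. By a union bound, $B$ is kept with probability at least $\alpha_B/4$.

The center of a kept ball $B$ is at distance at least $r_B$ from all other kept centers. Hence $\sum_{\text{kept}}\log r_B^2\le\Lambda$. This also holds when only one ball is kept, since $\log D^2\le\Lambda$. Taking expectations bounds the dual value by $4\Lambda$. Add mass if necessary to reach equality. ∎

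Consequently, if a generator dominates the measure $3\nu/K$, the distance $\rho(a)$ from $a\in A$ to the nearest of its $K$ candidates satisfies
$$\mathbb P(\rho(a)\ge r)\le r^{-6}\qquad(1\le r\le D).\tag{3}$$
We will also use $M\le\Lambda$, which holds whenever $\Delta\ge2$.

### B.2 The Error of Minimizers

For separated mixtures, we subtract the constant $\frac12\sum_mw_m\mathbb E|Z_m|^2$ from both objectives. On component $m$, this replaces $k(y,X)$ by $\kappa_m(y-a_m)$, where
$$\kappa_m(v)=e^{\langle v,Z_m\rangle-|v|^2/2},\qquad\mathbb E\kappa_m(v)\le e^{-\beta|v|^2/2}.$$
The noise assumption forces $\mathbb EZ_m=0$. Apply Jensen's inequality in $Z_m$, once to the logarithm and once to log-sum-exp:
$$\sum_mw_m\mathbb E\Big[-\log\frac1K\sum_ie^{-\beta|Y_i-a_m|^2/2}\Big]\le L_K(g)\le\sum_mw_m\mathbb E\Big[-\log\frac1K\sum_ik(Y_i,a_m)\Big].\tag{4}$$
The same bounds hold for $L_\infty$, with integrals against $g$ in place of averages. Write
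$$\mu=\sum_mw_m\delta_{a_m},\qquad H=\sum_mw_m\log\frac1{w_m},\qquad\mathrm{KL}(w\|u)=\sum_mw_m\log\frac{w_m}{u_m}.$$

**Lemma 4 (Comparison bounds).** *For a separated mixture with $M\le K$, every $g$ satisfies*
$$-\frac1K\le h(g)\le\mathrm{KL}(w\|u)\le\mathcal R(g)\le L_K(g)-H+\frac1K.\tag{5}$$
*For any radii $r_m\ge\Delta$, with $v_m=g(B(a_m,r_m/2))$,*
$$\frac\beta{16}\sum_mw_mr_m^2(1-v_m)^K\le L_K(g)-H+\frac{M+1}K.\tag{6}$$
*For any probability vector $q$, omitting terms with $w_m=0$,*
$$L_K\Big(\sum_mq_m\delta_{a_m}\Big)\le\sum_mw_m\Big[\log\frac1{q_m}+\frac C{Kq_m}+\frac{D^2}2(1-q_m)^K\Big].\tag{7}$$

*Proof.* The balls $B(a_m,\Delta/2)$ are disjoint, so $\sum_mu_m\le1+Me^{-\beta\Delta^2/8}\le1+1/K$. The inequality $x\log(x/y)\ge x-y$ gives $h(g)\le\mathrm{KL}(w\|u)$. By (4),
$$L_\infty(g)\ge H+\mathrm{KL}(w\|u),\qquad L_\infty(\mu)\le H.$$
Thus $\inf L_\infty\in[H-1/K,H]$, and (5) follows.

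For (6), let $T_m=\sum_ie^{-\beta|Y_i-a_m|^2/2}$. If all candidates miss $B(a_m,r_m/2)$, then $T_m\le Ke^{-\beta r_m^2/8}\le e^{-\beta r_m^2/16}$. Since $-\log T=-\log(1+T)+\log(1+1/T)$, Jensen's inequality gives
$$\mathbb E[-\log(T_m/K)]\ge-\log(u_m+1/K)+\tfrac\beta{16}r_m^2(1-v_m)^K.$$
Sum with weights $w_m$, and use (4) together with
$$\sum_mw_m\log\frac{w_m}{u_m+1/K}\ge1-\sum_m(u_m+1/K)\ge-\frac{M+1}K.$$

Finally, (7) follows from (4) and Lemma 2 at $x=a_m$. ∎

To control individual modes we need an upper bound on $\lambda$. We obtain it by comparing with a generator that wastes mass at a remote point.

**Lemma 5 (A remote point).** *For a separated mixture, every minimizer $g$ is supported in $\bar B(a_1,4D)$. Fix $z$ with $|z-a_1|=21D$. If $g'$ has compact support and $g'(\{z\})=\eta>0$, then*
$$\lambda\le\frac1K+\frac{L_K(g')-L_K(g)}\eta.\tag{8}$$

*Proof.* Put the origin at $a_1$. Let $y$ be a support point of largest norm $R$, and suppose $R>4D$. Set $\xi=\langle X,y\rangle/R$. Since $\nabla G(y)=0$, formula (1) and the sub-Gaussian tail bound give
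$$\frac R2\mathbb E\pi=\mathbb E[\pi(\xi-R/2)]\le\int_{R/4}^\infty e^{-t^2/2}dt\le\frac4Re^{-R^2/32}.$$
Let $T=-\log(1-\pi)$. Then $T\le\pi(1+T)$. Since $|Y_1|\le R$, we also have $T\le\log2+|\langle y-Y_1,X\rangle|$. Hence $\|1+T\|_2\le2+2R(D+1)\le2R^2$. Cauchy–Schwarz yields
$$1\le\lambda=K\,\mathbb ET\le6KRe^{-R^2/64}.$$
This is false for $R^2\ge1600\log K$, which proves the support bound.

Next use $\log(1+x)\le2\sqrt x$ and $S_{K-1}\ge k(Y_1,X)$. The noise assumption gives
$$G(z)\le2K\max_m\mathbb E\exp\Big(\frac{|z-Y_1|^2}8-\frac{|z-a_m|^2}4+\frac{|Y_1-a_m|^2}4\Big).$$
The three distances are at most $25D$, at least $20D$, and at most $5D$, respectively. So $G(z)\le2Ke^{-15D^2}\le1/K$. Since $G\le\lambda$ everywhere, (2) gives (8). ∎

**Proposition 1 (The worst-case excess risk has order $\Lambda/K$).** *The following hold for separated mixtures.*

*(a) If $K\ge48\Lambda$, every minimizer satisfies*
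$$h(g)\le\mathcal R(g)\le C\Lambda/K,\qquad u_m\ge\big(1-C\sqrt{\Lambda/K}\big)w_m-1/K\quad\text{for all }m.$$

*(b) If $K\ge M$, every minimizer satisfies $h(g)\le\mathcal R(g)\le CM/K+\frac12D^2(1-w_{\min})^K$.*

*(c) Fix any modes and noise laws. If $K$ and $\Delta$ exceed a constant depending only on $\beta$, there are positive masses for which every minimizer satisfies $\mathcal R(g)\ge c\min\{1,\Lambda/K\}$.*

*Proof.* **(a)** Let $\epsilon=12\Lambda/K\le\frac14$. For $\eta\in\{0,\sqrt{\Lambda/K}\}$, define
$$g_\eta=(1-\epsilon-\eta)\mu+3\nu/K+\eta\delta_z.$$
Under $g_\eta$, we have $\rho(a_m)\le D$ unless every candidate equals $z$. That event has probability at most $4^{-K}\le D^{-4}$, and on it $\rho(a_m)\le22D$. Together with (3), this gives $\mathbb E\rho(a_m)^4\le C$.

Also $f_{g_\eta}(a_m)\ge(1-\epsilon-\eta)w_m\ge w_m/2$. By (4) and Lemma 2,
$$L_K(g_\eta)\le H-\log(1-\epsilon-\eta)+CM/K\le H+\eta+C\Lambda/K.\tag{9}$$
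Taking $\eta=0$ and applying (5) proves the first claim.

Taking $\eta=\sqrt{\Lambda/K}$ in (8), with $L_K(g)\ge H-1/K$, gives $\lambda\le1+C\sqrt{\Lambda/K}$. Put $\Sigma_m=\sum_{i<K}\kappa_m(Y_i-a_m)$, so that $\mathbb E\Sigma_m\le Ku_m$. The function $s\mapsto\log(1+1/s)$ is convex, decreasing, and at least $1/(1+s)$. Therefore
$$\lambda\ge G(a_m)\ge Kw_m\,\mathbb E\log(1+1/\Sigma_m)\ge\frac{Kw_m}{1+Ku_m}.$$
Thus $u_m\ge w_m/\lambda-1/K$, which proves the second claim.

**(b)** Use (7) with $q=w$, followed by (5).

**(c)** We first allow zero masses. Take $I\subseteq A$ with $n+1\le K$ points, and let $r_i$ be the nearest-neighbor distances within $I$. Label a point with smallest $r_i$ by $0$. Give each other point of $I$ mass $1/K$, and give point $0$ the remaining mass. Let
$$v_i=g(B(a_i,r_i/2)),\qquad V=\sum_{i\ne0}v_i,$$
where sums run over $I$.

For $i\neq0$ these balls are disjoint and at distance at least $\Delta/2$ from $a_0$. Hence $\delta:=1-u_0\ge V/2$. Lemma 4, applied to $I$, gives $\sum_{i\ne0}u_i\le\delta+1/K$. Use $x\log(x/y)\ge x-y$ at point $0$, and $x\log(x/y)\ge x-y/2-x\log2$ at the others. This gives
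$$\mathcal R(g)\ge\mathrm{KL}(w\|u)\ge\frac\delta2-\frac1{2K}-\frac{n\log2}K\ge\frac V4-\frac{2n}K.\tag{10}$$

*Case 1: $K\ge48\Lambda$.* Choose $I$ attaining $\Lambda$, so that $\sum_{i\ne0}\log r_i^2\ge\Lambda/2$. By (6) and (9),
$$\sum_{i\ne0}r_i^2(1-v_i)^K\le C\Lambda/\beta.$$
If all these $v_i$ are at most $\frac12$, then $(1-v_i)^K\ge e^{-2Kv_i}$. The arithmetic–geometric mean inequality then gives
$$2KV\ge\frac\Lambda2-n\log\frac{C\Lambda}{\beta n}.$$
Now $\Lambda/n\ge\log\Delta^2$. For $\Delta$ large in terms of $\beta$, it follows that $KV\ge\Lambda/8$ and $n\le\Lambda/128$. If some $v_i>\frac12$, then $KV\ge\Lambda/8$ holds directly. So (10) gives $\mathcal R(g)\ge\Lambda/(64K)$.

*Case 2: $K<48\Lambda$ and $\log D^2\le K/192$.* Deleting one mode lowers $\Lambda$ by at most $2\log D^2\le K/96$. Indeed, an optimal subset with at least three points loses at most one term, and its other terms do not decrease. A subset with two points has value at most $2\log D^2$ in total.

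Deleting modes one at a time therefore produces $A'$ with $K/96\le\Lambda(A')\le K/48$. Case 1 applied to $A'$ gives $\mathcal R(g)\ge c$.

*Case 3: $\log D^2>K/192$.* Let $I$ consist of two points at distance $D$. Apply (6) and (7) to these two modes, with $q=(\frac12,\frac12)$. For $K$ large in terms of $\beta$,
$$(1-V)^K\le\frac{CK}\beta\big(D^{-2}+2^{-K}\big)\le e^{-K/200}.$$
Then (10) gives $\mathcal R(g)\ge c$.

It remains to make the masses positive. In each case we have bounded from below the quantity $L_\infty(g)-L_\infty(\mu)$, which lies between $\mathrm{KL}(w\|u)$ and $\mathcal R(g)$. By Lemma 5, the minimizers for all $w$ are supported in one compact ball. On measures supported there, both this quantity and $L_K$ are jointly continuous in $(w,g)$. Limits of minimizers are thus minimizers, and the bound survives a small perturbation of $w$ with $c$ halved. ∎

**Proposition 2 (Arbitrary compactly supported data).** *Let $A$ be a finite set with $M\ge2$ and $\Delta\ge2$. Suppose every point of $\operatorname{supp}p^*$ is within distance $2$ of $A$. If $K\ge48\Lambda(A)$, every minimizer satisfies $\mathcal R(g)\le C\Lambda(A)/K$.*

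*Proof.* Projecting candidates onto the convex hull of $\operatorname{supp}p^*$ does not decrease any kernel value on the data. So $L_\infty$ has a minimizer $g_\infty$ supported in that hull. Write $f=f_{g_\infty}$.

Differentiating toward $\delta_a$ gives Lindsay's condition $\mathbb E[k(a,X)/f(X)]\le1$ [10]. Since $\sum_{a\in A}k(a,X)\ge e^{-2}$, we obtain $\mathbb E[1/f(X)]\le e^2M$.

Let $g'=(1-\epsilon)g_\infty+3\nu/K$, with $\epsilon=12\Lambda/K$. Its candidates lie within $D+2$ of each point of $A$. By (3) and the triangle inequality, $\mathbb E\rho(x)^4\le C$ for every $x\in\operatorname{supp}p^*$. Lemma 2 now gives
$$L_\infty(g)\le L_K(g)\le L_K(g')\le L_\infty(g_\infty)-\log(1-\epsilon)+\frac CK\,\mathbb E\frac1{f(X)}.$$
The last two terms sum to at most $C\Lambda/K$. ∎

### B.3 Where Minimizers Put Their Mass

From here on, constants in $O(\cdot)$ may depend on the quantities held fixed.

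**Lemma 6 (Counting blurred modes).** *Fix $M$ and $d$, and let $\Delta\to\infty$. Suppose $g=\sum_{m\le M}q_m\delta_{b_m}$ has pairwise distances of order $\Delta$ and masses $q_m\ge\Delta^{-O(1)}$. Then eventually $f_g$ has exactly $M$ local maxima, all strict.*

*Proof.* Put $\omega_m=q_mk(b_m,x)/f_g(x)$. The gradient of $\log f_g$ is $\sum_m\omega_mb_m-x$, and its Hessian is $\operatorname{Cov}_\omega(b)-I$. At a local maximum, therefore, $\sum_m\omega_m|b_m-x|^2\le d$. So $x$ lies within $\sqrt d$ of some $b_m$.

On $\bar B(b_m,\sqrt d+1)$, the quantity $1-\omega_m$ is exponentially small in $\Delta^2$. Hence $\log f_g$ is strictly concave there and attains its maximum in the interior. ∎

**Proposition 3 (Sharp threshold and exact recovery).** *Consider separated mixtures with fixed $d$, $M$, $\beta$, noise laws and positive masses, whose modes are dilations of a fixed set. Let $K,\Delta\to\infty$ with $1-\Delta^{-2/K}\to\tau\in[0,1)$. Every sequence of minimizers satisfies the following.*

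*(a) If $\tau<1/M$, then $u_m\to q_m:=\max\{\tau,\theta w_m\}$, where $\theta$ is determined by $\sum_mq_m=1$. In particular, $h(g)\to0$.*

*(b) If $\tau>1/M$, then $g(B(a_m,\Delta/2))\to1/M$ for each $m$. The mass at distance at least $\log\Delta$ from all modes has positive lower limit.*

*(c) If $K(1-w_{\min})^K\Delta^2\to0$, then eventually the minimizer is unique and has exactly $M$ atoms $b_m$. They satisfy $|b_m-a_m|\to0$ and $g(\{b_m\})\to w_m$, and $f_g$ has exactly $M$ strict local maxima.*

*Proof.* Write $v_m=g(B(a_m,\Delta/2))$.

**(a)** Let $\Psi(x)=\sum_mw_m\log(1/x_m)$. By the Karush–Kuhn–Tucker conditions, $q$ is the unique minimizer of $\Psi$ subject to $x_m\ge\tau$ and $\sum_mx_m\le1$.

Apply (7) to any fixed probability vector whose entries all exceed $\tau$. Its last two terms tend to zero. Since $\tau<1/M$, such vectors approach $q$, and so $\limsup L_K(g)\le\Psi(q)$.

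By (6), $\Delta^2(1-v_m)^K=O(1)$, whence $\liminf v_m\ge\tau$. Moreover $u_m\le v_m+o(1)$, $\sum_mv_m\le1$, and $\Psi(u)\le L_K(g)$. Any subsequential limits $\bar u,\bar v$ thus satisfy
$$\Psi(q)\le\Psi(\bar v)\le\Psi(\bar u)\le\Psi(q).$$
Uniqueness of $q$ and strict monotonicity of $\Psi$ give $\bar u=\bar v=q$.

**(b)** Put $P=(1-1/M)^K$. Combining (6) with (7) for the uniform vector gives $(1-v_m)^K=O(\Delta^{-2}+P)$. Hence $\liminf v_m\ge1/M$ for all $m$, and so $v_m\to1/M$.

Let $R=\log\Delta=O(K)$. Suppose that along a subsequence the mass outside $\bigcup_mB(a_m,R)$ tends to zero. Each of these balls then has mass tending to $1/M$. We derive a contradiction from a second difference of $G$.

Label the modes so that $a_2-a_1=\Delta e$ with $|e|=1$, and choose a support point $y\in B(a_1,R)$. Since $\tau>1/M$, the product $P\Delta^2$ grows exponentially in $K$. Fix $\zeta\in(0,1)$ so small that $Pt\Delta$ also grows exponentially, where $t=\Delta^{1-\zeta}$.

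Put $\varphi(s)=\log(1+e^s)$, $s=\log(k(y,X)/S_{K-1})$, and $b=t\langle e,X-y\rangle$. Then
$$0\ge G(y+te)+G(y-te)-2G(y)=K\,\mathbb EQ,$$
where
$$Q=\varphi(s+b-t^2/2)+\varphi(s-b-t^2/2)-2\varphi(s).$$
Since $\varphi$ is convex, nonnegative and 1-Lipschitz, $Q\ge-\min\{t^2,2\varphi(s)\}$.

Suppose $X$ comes from component $m$. If some candidate $Y_i$ lies in $B(a_m,R)$, then $\varphi(s)\le\log2+|Y_i-X|^2/2$. The event that none does has probability $Pe^{o(K)}$. Thus the negative part of $Q$ satisfies
$$\mathbb EQ_-\le O(R^2)+Pe^{o(K)}t^2.$$

Now consider the event that all of the following hold:

- $X$ comes from component 2 and $|Z_2|\le R$.
- All $K-1$ candidates lie in $\bigcup_{m\ne2}B(a_m,R)$.
- At least one candidate lies in $B(a_1,R)$.

This event has probability $Pe^{o(K)}$. On it, both $y$ and the nearest candidate are at distance within $2R$ of $\Delta$ from $X$. So $|s|\le4R\Delta+\log K$, while $b\ge t(\Delta-2R)$. Eventually,
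$$Q\ge b-t^2/2-3|s|-2\log2\ge t\Delta/2.$$
Therefore
$$0\ge Pe^{o(K)}t\Delta-Pe^{o(K)}t^2-O(K^2).$$
This is impossible, because both $\Delta/t$ and $Pt\Delta$ grow exponentially in $K$.

**(c)** Proposition 1(b) and (5) give $h(g)\to0$ and $u_m\to w_m$. Consequently $g(B(a_m,\delta))\to w_m$ for every fixed $\delta>0$.

*Step 1: $\lambda\to1$.* Fix $b>0$, and set $\eta=b/K$ and $g'=(1-\eta)\mu+\eta\delta_z$. Under $g'$,
$$\mathbb E\rho(a_m)^2\le(22D)^2\big(1-(1-\eta)w_m\big)^K=o(1/K).$$
By (4) and Lemma 2, $L_K(g')\le H+(b+CM+o(1))/K$. Then (8) gives $\limsup\lambda\le1+(CM+1)/b$. Let $b\to\infty$ and recall that $\lambda\ge1$.

*Step 2: draws that hit the mode.* Let $N_m$ count the candidates among $Y_1,\dots,Y_{K-1}$ in $B(a_m,1)$. With $\Sigma_m=\sum_{i<K}\kappa_m(Y_i-a_m)$, put $W_m=\mathbf 1\{N_m\ge1\}Kw_m/\Sigma_m$. The contribution of component $m$ to $G$ on $\{N_m\ge1\}$ is
$$G_m(a_m+v)=Kw_m\,\mathbb E\log\Big(1+\frac{W_m\kappa_m(v)}{Kw_m}\Big).$$
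On this event $W_m\le(K/N_m)e^{|Z_m|+1/2}$. Binomial and sub-Gaussian tail bounds show that $W_m$ is bounded in every $L^p$ with $p<\infty$.

For each $\delta>0$, the candidates in $B(a_m,\delta)$ contribute at least $(w_m-o_{\mathbb P}(1))e^{-\delta|Z_m|-\delta^2/2}$ to $\Sigma_m/K$. Hence $\mathbb E(w_m-\Sigma_m/K)_+\to0$. Since $\mathbb E\Sigma_m/K\le u_m\to w_m$, we get $\Sigma_m/K\to w_m$ in $L^1$. So $W_m\to1$ in probability.

By (1) and uniform integrability, $G_m(a_m+\cdot)$ and its Hessian converge locally uniformly to $\Phi_m=\mathbb E\kappa_m$ and its Hessian. Their absolute value and norm are at most $\mathbb E[W_m\kappa_m(v)(1+|Z_m-v|^2)]$. Since $\|\kappa_m(v)\|_{1+\beta}\le e^{-\beta^2|v|^2/2}$, Hölder's inequality bounds this by
$$O\big((1+|v|^2)e^{-\beta^2|v|^2/2}\big).$$
The convergence is therefore uniform on $\mathbb R^d$.

*Step 3: draws that miss.* Let $G_0=G-\sum_{m=1}^MG_m\ge0$ and $\rho_m=\min_{i<K}|Y_i-a_m|$. Jensen's inequality in $Z_m$ and the first two steps give
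$$Kw_m\,\mathbb E\big[\beta\rho_m^2/2-\log K;\ N_m=0\big]\le G_0(a_m)\le\lambda-G_m(a_m)\to0.$$
Since $\mathbb P(N_m=0)$ is exponentially small in $K$, it follows that $K\,\mathbb E[1+\rho_m^2;\,N_m=0]\to0$.

On component $m$, let $\ell\le\rho_m+|Z_m|$ be the distance from $X$ to the nearest candidate. The integrand of $G$ is at most $\log2+\ell^2/2$. Also $\pi\le\min\{1,e^{(\ell^2-|X-y|^2)/2}\}$, so by (1) its Hessian has norm at most $3+\ell^2$. Thus $G_0$ and its Hessian tend to zero uniformly.

*Step 4: the maximizers of $G$.* We have
$$\Phi_m(0)=1,\qquad\Phi_m(v)\le e^{-\beta|v|^2/2},\qquad\nabla^2\Phi_m(0)=\operatorname{Cov}Z_m-I\preceq-\beta I.$$
Fix any sufficiently small $\delta>0$. Eventually all maximizers of $G$ lie in $\bigcup_mB(a_m,\delta)$, and $G$ is strictly concave on each of these balls. Each ball has positive mass, so it contains exactly one maximizer, which is an atom of $g$. Lemma 1 gives uniqueness, and Lemma 6 counts the maxima of $f_g$. ∎

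### B.4 Expressivity at Fixed K

**Proposition 4 (Two candidates give infinite expressivity).** *Fix $K\ge2$, $M\ge5$ and $\varepsilon>0$. There is a distribution on $\mathbb R^{M-2}$ with $M$ modes, pairwise at least $1/\varepsilon$ apart, such that:*

- *The minimizer is unique and has exactly $M$ atoms, one within $\varepsilon$ of each mode.*
- *Its blurred density has exactly $M$ strict local maxima.*
- *If $K\ge4$, its atoms have exactly the masses of the corresponding components.*

*The components may be point masses or smooth unimodal bumps. In particular, $E=\infty$.*

*Proof.* We tune the data and the generator together until the criterion of Lemma 1 holds.

Let $n=M-1\ge4$. Choose unit vectors $e_1,\dots,e_n\in\mathbb R^{n-1}$ with pairwise inner products $-1/(n-1)$. Put $\gamma_0=\log\frac K{K-1}$, which is at most $(2\log2)/K$. For large $a$, take parameters
$$(b,\gamma)\in\mathcal Q=[a-1,a+1]\times[0.95\gamma_0,\ 1.05\gamma_0].$$
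The data has mass $w_0$ at the origin and mass $w=2\gamma w_0/a^2$ at each $a_m=ae_m$, where $w_0+nw=1$. The generator has mass $q$ at each $be_m$ and its remaining mass at the origin. Set $q=w$ if $K\ge4$, and $q=a^{-5}$ otherwise. In both cases $q\to0$ and $q^{K-1}=o(a^{-4})$.

Write $F=G/(Kw_0)$. All estimates below are uniform over $\mathcal Q$ as $a\to\infty$. Projecting an outside point onto the convex hull of the data strictly increases $F$, so we may work on $\bar B(0,2a)$.

*Step 1: the shape of $F$.* Condition on the $K-1$ candidates. By (1), each data point's integrand is $O(a^2)$ in the $C^2$ norm. Draws with no candidate at the origin thus contribute $o(a^{-2})$ to $F$ in this norm.

For any other draw, the origin's integrand is $O(1)$ in $C^2$, and the other integrands have weight $2\gamma/a^2$. With probability $1-o(1)$, all candidates are at the origin. Hence, in $C^2$,
$$F(y)=\psi\Big(-\frac{|y|^2}2\Big)+\frac{2\gamma}{a^2}\sum_{m=1}^n\psi\Big(\frac{a^2-|y-a_m|^2}2\Big)+o(1),\tag{11}$$
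where $\psi(t)=\log(1+e^t/(K-1))$. Since $\psi(t)=t_++O(1)$, we have uniformly
$$F(y)=\psi(-|y|^2/2)+\gamma\,\Pi(y/a)+o(1),\qquad\Pi(x)=\sum_m\big(2\langle x,e_m\rangle-|x|^2\big)_+.\tag{12}$$
If the positive terms of $\Pi(x)$ form a set $I$ of size $j\ge1$, then
$$\Pi(x)\le\frac1j\Big|\sum_{m\in I}e_m\Big|^2=\frac{n-j}{n-1}.$$
So $\Pi\le1$, with equality exactly at the points $e_m$. Also $\Pi(0)=0$.

*Step 2: near the origin.* We have $\psi'(0)=1/K$, $\psi'\ge0$, $0\le\psi''\le\frac14$, and $\sum_me_me_m^\top=\frac n{n-1}I$. On $B(0,\delta)$, formula (11) gives
$$\nabla^2F\preceq\Big(-\frac1K+\frac{\gamma n}{2(n-1)}+O(\delta^2)+o(1)\Big)I.$$
The second term is at most $1.4(\log2)/K<0.98/K$. So $F$ is strictly concave on this ball for a small fixed $\delta$. By the symmetry of the simplex, its unique maximizer there is $0$. By (12), $F(0)=\gamma_0+o(1)$.

*Step 3: near the other modes.* Let $U_m=\bar B(a_m,a/4)$, and consider a draw with a candidate at the origin. For $y\in U_m$, the ratio $\pi$ is exponentially small in $a^2$ when $X=0$. The same holds when $X=a_j$ with $j\ne m$, because $S_{K-1}\ge e^{-a^2/2}$ and $|y-a_j|\ge(\sqrt2-\frac14)a$.

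For $X=a_m$, the integrand has zero gradient at $y=a_m$. If no candidate equals $be_m$, then $S_{K-1}\le Ke^{-a^2/2}$. In that case $1-\pi$ is exponentially small on $U_m$, and the Hessian is $-I+o(1)$. The other case has probability $o(1)$. There $S_{K-1}\ge e^{-1/2}$, so the Hessian is $O(1)$.

Adding the $o(a^{-2})$ contribution of draws that miss the origin, we obtain
$$a^2\nabla^2F=-2\gamma I+o(1)\quad\text{on }U_m,\qquad a^2\nabla F(a_m)=o(1).$$
So $F$ has a unique maximizer on $U_m$, within $o(1)$ of $a_m$. By symmetry it equals $b'e_m$, with the same $b'$ for every $m$. Uniqueness makes $b'$ continuous in $(b,\gamma)$. By (12), $F(b'e_m)=\gamma+o(1)$.

*Step 4: no other maximizers.* For $\delta\le|y|\le\sqrt a$, formula (12) gives $F(y)\le\psi(-\delta^2/2)+o(1)<F(0)$. For $|y|\ge\sqrt a$ outside $\bigcup_mU_m$, the first term of (12) tends to zero and $\Pi(y/a)$ is bounded away from $1$. So $F(y)<F(b'e_1)$ there.

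*Step 5: tuning.* The continuous map
$$(b,\gamma)\mapsto\big(b',\ \gamma-F(b'e_1)+F(0)\big)=\big(a+o(1),\ \gamma_0+o(1)\big)$$
sends $\mathcal Q$ into itself for large $a$. By Brouwer's theorem it has a fixed point. There $b'=b$ and $F(be_m)=F(0)$, so the maximizers of $G$ are exactly the $M$ atoms of the generator. Lemma 1 shows that this generator is the unique minimizer. Lemma 6 counts its blurred modes.

For smooth data, replace each data point at the outset by a translate of one radial unimodal bump. Choose its radius so small that $F$ changes by $o(a^{-2})$ in $C^2$, uniformly over $\mathcal Q$. The symmetry and all the resulting estimates for $F$ are preserved. ∎

**Remark (coverage can fail when $M\le K$).** Fix $K\ge4$, and put equal point masses at $\pm T$ and $\pm3T$ on the line. There is $c_K>0$ such that, for all large $T$, every minimizer gives zero mass to at least one of the two balls $B(\pm3T,c_KT)$.

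*Proof.* Otherwise, along some sequence $T\to\infty$, the minimizers rescaled by $1/T$ have support points tending to both $3$ and $-3$. They are supported in $[-3,3]$, so a subsequence converges weakly to some $\bar g$. Uniformly on $[-3,3]$,
$$\frac{8G(Ty)}{KT^2}\to\bar G(y)=\sum_{x\in\{\pm1,\pm3\}}\mathbb E\big(\rho(x)^2-(y-x)^2\big)_+,$$
where $\rho(x)$ is the distance from $x$ to the nearest of $K-1$ draws from $\bar g$. By Lemma 1, the points $\pm3$ and all support points of $\bar g$ maximize $\bar G$ on $[-3,3]$.

Moving $y$ from $3$ to $3-t$, for small $t>0$, loses at most $t^2$ and gains at least $(4t-t^2)\,\mathbb P(\rho(1)\ge2)$. Hence $\rho(1)<2$ almost surely, and likewise $\rho(-1)<2$. So $\bar g$ is supported in $[-1,1]$.

At the largest support point $y$ of $\bar g$, the terms with $x<0$ vanish. Therefore
$$\bar G(y)\le\mathbb E\rho(3)^2-4+\mathbb E\rho(1)^2<\mathbb E\rho(3)^2\le\bar G(3),$$
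which contradicts the fact that $y$ maximizes $\bar G$. ∎
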